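# Universality of Regularized Least Squares Solutions in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The limiting empirical distribution of a regularized least squares solution does not depend on the law of the i.i.d. sensing matrix. We show that, for the LASSO, the same is true of the entire solution vector. Suppose that the matrix entries are standardized and sub-exponential, possibly discrete or skewed, and that the number of measurements is proportional to the dimension $n$. Then the law of the solution is within $n^{-1/2}$, up to logarithms, of its law under a Gaussian matrix in total variation. The exponent $1/2$ is optimal. We also identify the leading finite-size correction. It depends on the entries only through their third and fourth cumulants, and it leaves an error of $n^{-1}$ up to logarithms. Both results extend to every separable convex regularization function with a unique minimizer, after a perturbation smaller than any power of $n$.

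## 1 Introduction

A structured vector $x_0\in\mathbb R^n$ is often estimated from $m$ noisy linear measurements by solving

$$\min_x\ \tfrac12\|y-Ax\|_2^2+\sum_{j=1}^n f(x_j),\tag{1}$$

where $f$ is convex. The choice $f(x)=\lambda|x|$ gives the LASSO. We consider the model

$$y=Ax_0+\nu,\tag{2}$$

in which $A$ has i.i.d. entries, $\nu$ is Gaussian noise and $m$ is proportional to $n$. We write $\hat x$ for the solution and $w=\hat x-x_0$ for the error.

Panahi and Hassibi [1] proved that the empirical distributions of $\hat x$ and $w$ have universal limits. They assumed vanishing third and fifth moments and, for the LASSO, a sufficiently sparse solution. They also simulated skewed matrices and the fluctuations of the error. They noted that weak convergence does not determine the number of exact zeros, and they asked about convergence rates and finite-size behavior.

These issues lead to a common question: *does the law of the matrix leave any visible trace in the solution, and how large is that trace?* We answer it by comparing the densities of the solution under different matrix laws.

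### 1.1 Previous Work

Exact asymptotics for Gaussian matrices were obtained by message passing [2] and by Gaussian comparison [3, 4]. Universality was proved for optimal costs [5], phase transitions [6, 7] and empirical distributions [1, 8]. Han and Shen [9] gave a general non-asymptotic theory that covers the LASSO without the sparsity restriction of [1]. Dudeja, Sen and Lu [10] treated nearly deterministic matrices. Finer results describe individual coordinates [11] or linear functionals of smooth estimators [12].

These results concern limits or restricted classes of statistics. We are not aware of an earlier comparison of the full laws of LASSO solutions in total variation.

Several ingredients of our proof have precedents. Zhou [13] studied the joint density of the LASSO and its subgradient for a fixed matrix. Our Fourier analysis follows the pattern used to count matrices with prescribed row and column sums [14, 15]. Klartag and Sodin [16] showed that generic weights remove lattice effects from sums of discrete variables. The new steps are to carry a determinant of order $n$ through the Fourier integral, and to show that its contribution cancels the order-one non-Gaussian terms.

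## 2 Main Results

We make the following assumptions throughout.

* $A=G/\sqrt m$, where the entries of $G$ are i.i.d. with law $\mu$. This law has mean $0$, variance $1$ and a finite moment generating function near $0$. Its third and fourth cumulants are $\kappa_3$ and $\kappa_4$.
* The noise $\nu\sim N(0,\sigma^2I_m)$ is independent of $A$, and $\sigma>0$.
* The vector $x_0$ is deterministic. For a constant $C_0$, we have $C_0^{-1}\le m/n\le C_0$, $\|x_0\|_2^2\le C_0n$ and $\|x_0\|_\infty\le(\log n)^{C_0}$.

A random $x_0$ is handled by conditioning. We write $\mathbb P_\mu$ for probabilities under $\mu$, and $\mathbb P_{\mathcal N}$ for Gaussian entries. Constants $c,C>0$ depend only on $\mu,\sigma,f,C_0$, and all statements hold for sufficiently large $n$. If (1) has several minimizers, any one may be chosen.

**Theorem 1.** *Let $f(x)=\lambda|x|$ with $\lambda>0$. Then*

$$\sup_{\mathcal E}\big|\mathbb P_\mu(\hat x\in\mathcal E)-\mathbb P_{\mathcal N}(\hat x\in\mathcal E)\big|\le\frac{(\log n)^C}{\sqrt n},\tag{3}$$

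*where $\mathcal E$ ranges over all Borel subsets of $\mathbb R^n$. If $x_0=0$, $\kappa_3=0$ and $\kappa_4\ne0$, the left side is at least $c/\sqrt n$.*

To describe the correction, let $r=y-A\hat x$ and $v=A^Tr$, and let $S$ be the support of $\hat x$. Define

$$\beta^2=\frac{\|r\|_2^2}{m},\quad p^2=\sigma^2+\frac{\|w\|_2^2}{m},\quad U_j=\frac{v_j}\beta,\quad W_j=\frac{w_j}p,\quad D_j=1_{\{j\in S\}}.$$

Here $p$ and $\beta$ are finite-sample versions of the variables in the essential optimization of [1]. Write $[\psi]=m^{-1}\sum_j\psi(U_j,W_j,D_j)$. Let $H_k$ be the monic Hermite polynomials and put $B_k=[H_{3-k}(U)W^k]$. Set

$$Q_4=\tfrac18\big[H_4(U)-2H_2(U)W^2+W^4\big]+\tfrac12\big[D\,(H_2(U)-W^2)\big],\tag{4}$$

$$\begin{aligned}Q_3={}&\tfrac1{24}\big(5B_0^2-9B_1^2+9B_2^2-5B_3^2-6B_0B_2+6B_1B_3\big)\\&+\tfrac12(B_0-B_2)[DU]-\tfrac12(B_1-B_3)[DW].\end{aligned}\tag{5}$$

Let $\bar Q_k$ denote $Q_k$ clipped to $[-1,1]$.

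**Theorem 2.** *For the LASSO,*

$$\sup_{\mathcal E}\Big|\mathbb P_\mu(\hat x\in\mathcal E)-\mathbb E_{\mathcal N}\big[1_{\mathcal E}(\hat x)\,(1+\kappa_3^2\bar Q_3+\kappa_4\bar Q_4)\big]\Big|\le\frac{(\log n)^C}{n}.\tag{6}$$

*Moreover, $|\mathbb E_{\mathcal N}\bar Q_k|$ and $\mathbb E_{\mathcal N}\bar Q_k^2$ are at most $(\log n)^C/n$ for $k=3,4$.*

For other regularization functions we use the perturbed problem

$$\min_x\ \tfrac12\|y-Ax\|_2^2+\sum_jf(x_j)-\eta\,\xi^Tx,\qquad\eta=e^{-(\log n)^2},\tag{7}$$

where $\xi\sim N(0,I_n)$ is independent of the data.

**Theorem 3.** *Let $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ be closed and convex, with a unique minimizer.*

1. *The bound (3) holds for the solution of (7).*
2. *If $f$ is strongly convex, the solutions of (1) under $\mu$ and under $\mathcal N$ can be coupled to lie within distance $e^{-(\log n)^2/2}$ of each other, with probability at least $1-(\log n)^C/\sqrt n$.*

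The supplement contains the proofs, together with the version of (6) for general $f$.

## 3 Remarks

### 3.1 Statistics Covered

Theorem 1 requires no smoothness, symmetry or normalization of a statistic. It applies to the exact number of zeros, the selected support, the number of false discoveries and the $\ell_\infty$ error. It also applies to the fluctuations of $\|w\|_2^2$ on any scale. Every distributional limit theorem for a function of $\hat x$ under Gaussian matrices therefore holds, with the same centering and scaling, for both Bernoulli ensembles simulated in [1].

### 3.2 Finite-Size Corrections

If $T=T(\hat x)$ takes values in an interval of length $M$, Theorem 2 gives

$$\mathbb E_\mu T-\mathbb E_{\mathcal N}T=\kappa_3^2\operatorname{Cov}_{\mathcal N}(T,\bar Q_3)+\kappa_4\operatorname{Cov}_{\mathcal N}(T,\bar Q_4)+O\Big(\frac{M(\log n)^C}n\Big).$$

Hence a bounded statistic whose standard deviation is $O(n^{-1/2})$ under Gaussian matrices has a mean that is universal up to $(\log n)^C/n$.

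Also, two entry laws with the same $\kappa_3^2$ and $\kappa_4$ give LASSO solutions within $(\log n)^C/n$ in total variation. This is an analogue of the four moment theorem of Tao and Vu [17] for the whole solution vector.

### 3.3 The Perturbation Is Needed in General

Consider ridge regression with $m<n$ and a Bernoulli matrix. The solution belongs to the row space of $A$, so it lies in a fixed finite union of proper subspaces. Under a Gaussian matrix this union has probability zero, because every nonzero linear functional of $\hat x$ is a nonzero analytic function of $(A,\nu)$. The unperturbed total variation distance is then $1$.

## 4 Technical Discussion

### 4.1 An Overview of Approach

#### 4.1.1 From Optimality Conditions to a Density

The optimality conditions of (7) express the noise in terms of the solution, its subgradient and its residual. A change of variables gives their joint density. The matrix enters through $Aw$, $A^Tr$ and the Jacobian $\det(A_S^TA_S)$.

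#### 4.1.2 A Local Limit Theorem with a Determinant

We evaluate this density by Fourier inversion in $m+n$ dimensions. Near the saddle point, the determinant reduces to low-order minors and an average over matchings. Away from the saddle point, we obtain decay from the fact that the determinant has degree two in each column. The resulting likelihood ratio is essentially $\exp(\kappa_3^2Q_3+\kappa_4Q_4)$.

#### 4.1.3 The Cancellation

The individual terms in (4) and (5) are generally of order one. For a typical Gaussian solution, however, $U_j+W_j$ behaves like a standard normal variable, and $D_j$ acts as the derivative of $W_j$ with respect to it. Gaussian integration by parts then makes both $Q_3$ and $Q_4$ small. This uses no fixed-point equations and no prior estimate on the non-Gaussian solution.

#### 4.1.4 Removing the Perturbation

For the LASSO, the perturbation on the support can be absorbed into the noise. This leaves the solution unchanged and yields Theorems 1 and 2.

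## 5 Conclusion

No test based on the LASSO solution can asymptotically distinguish a Gaussian matrix from another standardized sub-exponential one. The remaining dependence on the law is explicit, and it can be of order $n^{-1/2}$.

### 5.1 Future Research

We have not removed the logarithms in (3) or (6). The proof uses Gaussian noise, separability and an exponential moment, so it does not cover the Student matrices or the generalized LASSO discussed in [1]. The joint law of the solutions for several values of $\lambda$ is another natural question.

---

# Supplement

## A Main Results in Detail

Put $\ell=\log n$. The notation $\tilde O(b)$ means a quantity of modulus at most $\ell^Cb$. Rows are indexed by $a$ and columns by $j$. Unmarked norms are Euclidean or operator norms, and dot products are bilinear.

After a translation we may assume that $f(0)=0$ and $f(x)>0$ for $x\ne0$. By convexity, for each $\delta>0$ there is $c_\delta>0$ such that

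$$f(x)\ge c_\delta(|x|-\delta).\tag{8}$$

Changing the sign of a row of $(A,\nu)$ does not change the objective. We may therefore take

$$A_{aj}=\varepsilon_aG_{aj}/\sqrt m$$

with independent uniform signs $\varepsilon_a$.

A point $x$ solves (7) exactly when, with $w=x-x_0$,

$$r=\nu-Aw,\qquad v=A^Tr+\eta\xi,\qquad v_j\in\partial f(x_j).\tag{9}$$

Put $z=x+v$. Then $x_j=\mathsf x(z_j)$, where $\mathsf x$ is the proximal map of $f$. This map is nondecreasing and $1$-Lipschitz, and $z$ determines $x$, $w$ and $v$. Lemma 1 attaches a random set $S$ to the solution. We define $Q_3,Q_4$ by (4) and (5) using these $v$ and $S$.

**Theorem 4.** *Let $f$ be as in Theorem 3. For problem (7), there is a set $\mathcal G$ of triples $(z,S,r)$ on which $Q_3,Q_4=\tilde O(n^{-1/2})$, and*

$$\mathbb P_{\mathcal N}(\mathcal G)=1-O(n^{-20}),\qquad\mathbb P_\mu(\mathcal G)=1-\tilde O(1/n).$$

*Uniformly over events $\mathcal E$ determined by $(z,S,\beta)$,*

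$$\mathbb P_\mu(\mathcal E)=\mathbb E_{\mathcal N}\big[1_{\mathcal E}(1+\kappa_3^2\bar Q_3+\kappa_4\bar Q_4)\big]+\tilde O(1/n).$$

## B Definitions

Let $\phi_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$. Let $(m)_k=m(m-1)\cdots(m-k+1)$. Define

$$\Delta_S=\det(A_S^TA_S),\qquad\Delta_0=(m)_{|S|}/m^{|S|},$$

$$Z_\mu(z,S,r)=\mathbb E\big[\phi_\sigma(r+Aw)\,\phi_\eta(A^Tr-v)\,\Delta_S\big].\tag{10}$$

The expectation is over $A$, with $(z,S,r)$ fixed. Our base measure, which does not depend on $\mu$, is

$$d\mathfrak m=\prod_{j\in S}\mathsf x'(z_j)\prod_{j\notin S}(1-\mathsf x'(z_j))\,dz\,dr,$$

with counting measure in $S$.

Write $\tilde r=r/\beta$, $k_4=m^{-1}\sum_a\tilde r_a^4$ and $k_6=m^{-1}\sum_a\tilde r_a^6$. Let $K$ be the cumulant generating function of $\mu$, which is analytic near $0$.

Let $X,X'$ be independent with law $\mu$. Choose $b_0$ so that $\mathcal A=\{|X|,|X'|\le b_0,\ |X-X'|\ge1/b_0\}$ has positive probability, and put

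$$\Phi(u)=\big(\mathbb E[\sin^2(u(X-X')/2)1_{\mathcal A}]\big)^{1/2}.$$

This function is Lipschitz, and $\Phi(u)\ge c|u|$ for $|u|\le1/b_0$. For all sufficiently small real $\alpha$,

$$|\mathbb Ee^{(\alpha+iu)X}|\le e^{-c\Phi(u)^2}\,\mathbb Ee^{\alpha X}.\tag{11}$$

Indeed, under the tilted law, one minus the squared modulus of the characteristic function is $2\mathbb E\sin^2(u(X-X')/2)\ge c\Phi(u)^2$.

Fix a partition of the rows into three groups of nearly equal size.

**Definition 1.** A triple $(z,S,r)$ is *bounded* if $|S|\le m$, $c\le\beta\le C$ and $\|w\|,\|v\|\le C\sqrt n$. It is *admissible* if, in addition:

1. All entries of $w,v,r$ have modulus at most $\Theta=\ell^{C_1}$, where $C_1\ge1$ is fixed.
2. For every $|u|\le\eta^{-3}$, each group contains at least $cm$ rows with $\Phi(u\tilde r_a)\ge c\min(|u|,1)$. We require this for the functions $\Phi$ of both $\mu$ and $\mathcal N$.

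We use the Gaussian Poincaré inequality and the following consequence of hypercontractivity [18, Chapter 6]. A polynomial $R$ of degree at most six in jointly Gaussian variables satisfies

$$\Pr\big(|R-\mathbb ER|>u\sqrt{\operatorname{Var}R}\big)\le Ce^{-cu^{1/3}}.\tag{12}$$

## C Proofs

### C.1 The Density of the Solution

**Lemma 1.** *Problem (7) almost surely has at most one solution, and it has one with probability $1-O(n^{-20})$. There is a random set $S$ such that, given $A$, the density of $(z,S,r)$ with respect to $\mathfrak m$ is the integrand in (10). For the LASSO, $S$ is the support of the solution.*

*Proof.* By (8), a solution exists when $\eta\|\xi\|_\infty$ is below a positive constant. The solution set is the subdifferential at $\eta\xi$ of the convex conjugate of the objective in (1). That conjugate is differentiable almost everywhere on its domain, which gives uniqueness.

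By (9), solutions correspond to preimages of $(\nu,\eta\xi)$ under the Lipschitz map $(z,r)\mapsto(r+Aw,\ v-A^Tr)$. With $\mathsf D=\operatorname{diag}\mathsf x'(z_j)$, its absolute Jacobian is

$$\det(I-\mathsf D+A^TA\mathsf D)=\sum_S\Delta_S\prod_{j\in S}\mathsf x'(z_j)\prod_{j\notin S}(1-\mathsf x'(z_j)).$$

Apply the area formula, and draw $S$ with probability proportional to its term in this sum. For the LASSO, $\mathsf x'(z_j)=1_{\{x_j\ne0\}}$ almost everywhere. ∎

### C.2 Expected Determinants

For complex arrays $M,V$ indexed by $\{1,\dots,m\}\times S$, define

$$\mathcal D(M,V)=\sum_{k\ge0}\ \sum_{|I|=|J|=k}(\det M_{IJ})^2\sum_{\pi}\prod_{j\in S\setminus J}V_{\pi(j)j}.\tag{13}$$

Here $I$ is a set of rows, $J\subseteq S$, and $\pi$ ranges over injections of $S\setminus J$ into the rows outside $I$. Let $\mathcal D^\sharp$ be the same sum with every term replaced by its modulus.

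**Lemma 2.**

1. *If $X$ has independent complex entries with means $M$ and $\mathbb E|X_{aj}-M_{aj}|^2=|V_{aj}|$, then $\mathbb E\det(X^*X)=\mathcal D^\sharp(M,V)$.*
2. *Integrate the rows of a real matrix $X$ against a product of complex measures of mass one, with second moment matrices $M_aM_a^T+\operatorname{diag}V_a$. Then $\det(X^TX)$ integrates to $\mathcal D(M,V)$.*
3. *The inner sum in (13) equals $\Delta_0\,m^k/(m)_k$ times the average of $\prod_j mV_{\pi(j)j}$ over $\pi$, and $m^k/(m)_k\le e^k$. A uniform such $\pi$ can be obtained from a uniform injection of all of $S$ by changing at most $2k$ values and discarding $J$.*
4. *The array $M^{(k)}$ of $k\times k$ minors satisfies $\|M^{(k)}\|_F\le\|M\|_F^k/\sqrt{k!}$. If $\|M\|_F,\|M'\|_F\le b$, then*
$$\|M^{(k)}-M'^{(k)}\|_F\le\|M-M'\|_F\,(1+b)^k/\sqrt{k!}.$$

*Proof.* For part 1, use the Cauchy–Binet formula and expand each maximal minor in the entries of $X-M$. The resulting monomials are indexed by partial matchings and are orthogonal.

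A squared maximal minor is a quadratic form in each of its rows. Its integral is therefore multilinear in their second moment matrices. Part 2 is thus a polynomial identity in $(M,V)$, and part 1 proves it for real $M$ and positive $V$.

For part 3, there are $(m)_{|S|}/(m)_k$ injections, and $(m)_k\ge(m/e)^k$. For the coupling, fix a bijection $J\to I$ and enforce its values one at a time by transposing row labels.

Finally, $\|M^{(k)}\|_F^2$ is the $k$th elementary symmetric function of the squared singular values of $M$. This gives the first bound in part 4. Cauchy's estimate on discs of radius one along the segment from $M$ to $M'$ gives the second. ∎

### C.3 The Fourier Representation

Fix a bounded triple. For $h\in\mathbb C^m$ and $q\in\mathbb C^n$, put $\zeta_{aj}=h_aw_j+r_aq_j$ and

$$F(h,q)=h\cdot r-q\cdot v+\frac{\sigma^2}2h\cdot h+\frac1{2m}\sum_{a,j}\zeta_{aj}^2.$$

Let $\omega=\sigma^{-2}(1+v\cdot w/(m\beta^2))$. The real minimizer of $F$ is $h^0=-\omega r$, $q^0=v/\beta^2+\omega w$, and the minimum is

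$$F_*=-\frac{\|v\|^2}{2\beta^2}-\frac{(m\beta+v\cdot w/\beta)^2}{2\sigma^2m}.$$

Take $h=h^0+it$ and $q=q^0+is$ with $t,s$ real. Then $\zeta=\alpha+i\theta$, where

$$\alpha_{aj}=\tilde r_aU_j,\qquad\theta_{aj}=t_aw_j+r_as_j,$$

and

$$F(h,q)=F_*-\frac12\Big(\sigma^2\|t\|^2+\frac1m\sum_{a,j}\theta_{aj}^2\Big).\tag{14}$$

Let $\langle\cdot\rangle$ denote expectation for the Gaussian law of $(t,s)$ with density proportional to $e^F$. In the variables $(pt,\beta s)$, its precision matrix is $I+E$, where

$$E=\frac1m\begin{pmatrix}0&\tilde rW^T\\W\tilde r^T&0\end{pmatrix},\qquad\det(I+E)=\frac{\sigma^2}{p^2},\qquad(I+E)^{-1}=I+\frac{p^2}{\sigma^2}(E^2-E).\tag{15}$$

The covariance therefore has bounded norm. For admissible triples, its entries differ from those of $I$ by $\tilde O(1/n)$.

Set

$$\mathcal K(\zeta)=\mathbb E\big[e^{\sum\zeta_{aj}A_{aj}}\Delta_S\big],\qquad Z_0=\frac{(2\pi)^{-(m+n)/2}e^{F_*}}{\sigma p^{m-1}\beta^n}.$$

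Represent the two Gaussian kernels in (10) by Fourier integrals along the shifted contours. For admissible triples, and for all bounded triples when $\mu=\mathcal N$, Fubini's theorem gives

$$Z_\mu=Z_0\,\big\langle e^{\eta^2q\cdot q/2}\,e^{-\sum\zeta_{aj}^2/(2m)}\,\mathcal K(\zeta)\big\rangle.\tag{16}$$

For Gaussian entries, Lemma 2 gives $\mathcal K(\zeta)=e^{\sum\zeta_{aj}^2/(2m)}\Delta_0P$. Since $\zeta$ has rank at most two,

$$P=\sum_{k\le2}\frac{m^k}{(m)_k}\sum_{|I|=|J|=k,\ J\subseteq S}\det(\zeta_{IJ}/m)^2.$$

**Lemma 3.** *For bounded triples,*

$$Z_{\mathcal N}=Z_0\Delta_0\big(\langle P\rangle+O(n^{-20})\big),\qquad c\,(1-|S|/m)\le\langle P\rangle\le C.$$

*Proof.* Every fixed moment of $\|\zeta/m\|_F$ is bounded. This gives the upper bound. Since $\|q^0\|=O(\sqrt n)$, the factor involving $\eta$ in (16) can be dropped with the stated error.

By Fourier inversion at $\eta=0$, the quantity $\Delta_0\langle P\rangle$ is the conditional mean of $\Delta_S$ given $A^Tr=v$ and $Aw+\nu'=-r$. Here $A$ is Gaussian and $\nu'$ is an independent copy of $\nu$. Rotate the rows so that $r$ is parallel to the first coordinate vector. The other $m-1$ rows are then conditionally independent and centered Gaussian, with covariance $m^{-1}(I-WW^T/m)$. Deleting the first row can only decrease $\Delta_S$. Hence

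$$\Delta_0\langle P\rangle\ge\Big(1-\frac{\|W_S\|^2}m\Big)\frac{(m-1)_{|S|}}{m^{|S|}}\ge\frac{\sigma^2}{p^2}\Big(1-\frac{|S|}m\Big)\Delta_0.\qquad∎$$

### C.4 The Typical Solution for Gaussian Matrices

Call a block of coordinates $\{3k-2,3k-1,3k\}$ *active* if its three entries of $x$ have mean in $[2,3]$ and lie at Euclidean distance between $1/2$ and $1$ from the constant vector with that mean. Active blocks are used only for the lower bound in Theorem 1.

**Lemma 4.** *Under $\mathbb P_{\mathcal N}$, the vector $\tilde r$ is uniform on the sphere of radius $\sqrt m$ and is independent of $(z,S,\beta)$. With probability $1-O(n^{-20})$:*

1. *The triple is admissible and $|S|\le(1-c)m$.*
2. *The quantities $Q_3$, $Q_4$, $k_4-3$ and $k_6-15$ are $\tilde O(n^{-1/2})$.*
3. *For the LASSO, $|v_j|\le\lambda-n^{-30}$ for all $j\notin S$. If also $x_0=0$, at least $cn$ blocks are active.*

*Proof.* The first assertion holds because $Z_{\mathcal N}$ is invariant under rotations of $r$.

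**Step 1: the triple is bounded.** Standard Gaussian estimates give the following with probability $1-e^{-cn}$:

* $\|A\|\le C$, and $\|Au\|\ge\|u\|/2$ for all $cn$-sparse $u$;
* $\|y\|,\|\nu\|\le C\sqrt n$ and $\nu\cdot y\ge\sigma^2m/2$;
* $\eta\|\xi\|_\infty\le1/n$.

Separating the largest $cn$ entries of $x$ gives $\|x\|\le C(\|Ax\|+\|x\|_1/\sqrt n)$. Convexity gives $v\cdot x\ge\sum_jf(x_j)$. Together with (8) and (9), this implies

$$\|r\|^2+\tfrac12c_\delta\|x\|_1\le\|r\|\|y\|+c_\delta\delta n.$$

Taking $\delta=1$ bounds $\|r\|,\|x\|,\|v\|$ by $C\sqrt n$. For general $\delta$ it gives $\|x\|_1\le2\delta n+C_\delta\sqrt n\|r\|$. For any $T>0$,

$$\sigma^2m/2\le\nu\cdot r+(A^T\nu)\cdot x\le\|\nu\|\|r\|+T\|x\|_1+\big\|(|A^T\nu|-T)_+\big\|\,\|x\|.$$

Given $\nu$, the entries of $A^T\nu$ are independent Gaussians of bounded variance. For a large constant $T$, the last term is at most $\sigma^2m/8$ with probability $1-e^{-cn}$. Choose $\delta$ with $2T\delta n\le\sigma^2m/8$. It follows that $\|r\|\ge c\sqrt n$.

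**Step 2: comparison with a product law.** Round $p$ up to a multiple $\bar p$ of $1/n$, and temporarily put $W=w/\bar p$. For fixed $\beta,\bar p$, the variable $g_j=U_j+W_j$ is an increasing bi-Lipschitz function of $z_j$. Thus $U_j$ and $W_j$ are nondecreasing $1$-Lipschitz functions of $g_j$. Comparison with $z_j=0$ gives

$$|U_j|,|W_j|\le|g_j|+2|x_{0j}|/\bar p.\tag{17}$$

Let $\mathsf R_{\beta,\bar p}$ be the product law under which $g_j\sim N(0,1)$ and $\Pr(D_j=1\mid g_j)=W_j'(g_j)$.

Apply the inequality $-b^2/(2\sigma^2m)\le-b/\bar p+\sigma^2m/(2\bar p^2)$ with $b=m\beta+v\cdot w/\beta$. It yields

$$F_*\le-\|g\|^2/2+m/2-m\beta/\bar p.$$

The $z$-part of $\mathfrak m$ equals

$$\bar p^{|S|}\beta^{n-|S|}\prod_{j\in S}W_j'\prod_{j\notin S}(1-W_j')\,dg.$$

Integrating out the direction of $r$ gives at most $C\sqrt m\,(2\pi e)^{m/2}\beta^{m-1}d\beta$. Also $p^{-m}\le C\bar p^{-m}$, and $\bar p$ takes $O(n)$ values on bounded triples. Lemma 3 and Stirling's formula now give, for any family of events $\mathcal E_{\beta,\bar p}$,

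$$\mathbb P_{\mathcal N}\big(\text{bounded},\ (z,S)\in\mathcal E_{\beta,\bar p}\big)\le Cn^2\sup_{\beta,\bar p}\ \mathbb E_{\mathsf R_{\beta,\bar p}}\Big[1_{\mathcal E_{\beta,\bar p}}\,e^{-m\beta/\bar p}\frac{(m\beta/\bar p)^{m-|S|}}{(m-|S|)!}\Big].\tag{18}$$

The supremum is over a fixed compact subset of $(0,\infty)^2$.

The last factor in (18) is a Poisson probability, interpreted as zero when $|S|>m$. It is at most one, and it is exponentially small when $m-|S|\le cm$. This proves the bound on $|S|$.

Gaussian tails and (17) give $\|w\|_\infty,\|v\|_\infty=\tilde O(1)$. Truncation at $|g_j|\le\ell$ and Hoeffding's inequality show that each average in (4) and (5) is within $\tilde O(n^{-1/2})$ of its mean under $\mathsf R_{\beta,\bar p}$. Replacing $\bar p$ by $p$ changes these averages by $\tilde O(1/n)$.

For the LASSO, each coordinate violates the bound on $v_j$ in part 3 with $\mathsf R$-probability $O(n^{-30})$. If $x_0=0$, the blocks are independently active with $\mathsf R$-probability at least $c$. Hence (18) proves part 3.

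**Step 3: cancellation.** Under $\mathsf R_{\beta,\bar p}$ we may replace $D$ by $W'$ in expectations. Substituting $U=g-W$, the summand of $Q_4$ becomes $g\psi(g)-\psi'(g)$, where

$$\psi=\tfrac18H_3(g)-\tfrac12H_2(g)W+\tfrac12gW^2.$$

Its mean is zero by Gaussian integration by parts.

Next apply integration by parts to $1$, $U^2$, $UW$ and $W^2$. The means of the averages in (5) satisfy

$$B_0+B_1=-2[DU],\qquad B_1+B_2=[DU]-[DW],\qquad B_2+B_3=2[DW].$$

Under these relations, the first line of (5) equals $\frac32([DU]^2-[DW]^2)$, and the second line equals its negative. Step 2 therefore gives $Q_3,Q_4=\tilde O(n^{-1/2})$.

**Step 4: the residual.** Write $\tilde r=\sqrt m\,\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian. The bounds on $\|\tilde r\|_\infty$, $k_4$ and $k_6$ follow by truncation and concentration. It suffices to check condition 2 of Definition 1 for $\gamma$ and $|u|\le2\eta^{-3}$.

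For $|u|\le1/(2b_0)$, use the rows with $1\le|\gamma_a|\le2$. For larger $|u|$,

$$\mathbb E\,\Phi(u\gamma_a)^2=\tfrac12\mathbb E\big[(1-e^{-u^2(X-X')^2/2})1_{\mathcal A}\big]\ge c.$$

Since $\Phi\le1$, the condition holds for a fixed such $u$ with probability $1-e^{-cm}$. Take a union bound over a net of mesh $1/n$, which has $e^{O(\ell^2)}$ points. Lipschitz continuity and $\|\gamma\|_\infty\le\ell$ extend the condition to all $u$. ∎

### C.5 The Central Region

Let $L=\Theta^{C_2}$, where the constant $C_2$ will be chosen large. The *central region* consists of the points with $|t_a|\le L$ and $|s_j|\le L^2$ for all $a,j$. Let $Z_\mu^{\rm in}$ be its contribution to (16).

**Lemma 5.** *For admissible triples,*

$$Z_\mu^{\rm in}=Z_0\Delta_0\,e^{\kappa_3^2Q_3^r+\kappa_4Q_4^r}\big(\langle P\rangle+\tilde O(1/n)\big).$$

*Here $Q_k^r-Q_k$ is a linear combination of $k_4-3$ and $k_6-15$. Its coefficients are functions of $(z,S,\beta)$ of size $\tilde O(1)$, and they do not depend on $\mu$.*

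*The statement also holds uniformly for complex measures $\mu$ of mass one, mean zero and variance one, provided that $K$ is analytic and uniformly bounded on a fixed disc.*

*Proof.* **Step 1: the rows.** In the central region, $\zeta_{aj}=\tilde O(1)$. Put

$$c_a=\frac1m\sum_j\zeta_{aj}^3,\qquad d_a=\frac1m\sum_{j\in S}\zeta_{aj}.$$

Let $K_e,K_o$ be the even and odd parts of $K$. Define

$$\Omega_a=\sum_jK_o(\zeta_{aj}/\sqrt m)=\frac{\kappa_3c_a}{6\sqrt m}+\tilde O(n^{-3/2}).$$

After averaging over $\varepsilon_a$, the cumulant generating function of row $a$ is

$$\Lambda_a=\sum_jK_e\Big(\frac{\zeta_{aj}}{\sqrt m}\Big)+\log\cosh\Omega_a=\sum_j\Big(\frac{\zeta_{aj}^2}{2m}+\frac{\kappa_4\zeta_{aj}^4}{24m^2}\Big)+\frac{\kappa_3^2c_a^2}{72m}+\tilde O(n^{-2}).$$

Differentiating the exact expression gives a gradient $M_a$ and a Hessian $\operatorname{diag}V_a+N_aN_a^T$, where

$$M_{aj}=\frac{\zeta_{aj}}m+\tilde O(n^{-2}),\qquad N_{aj}=\frac{K_o'(\zeta_{aj}/\sqrt m)}{\sqrt m\cosh\Omega_a}=\tilde O(n^{-3/2}),$$

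$$mV_{aj}=1+\frac{\kappa_4\zeta_{aj}^2}{2m}+\frac{\kappa_3^2c_a\zeta_{aj}}{6m}+\tilde O(n^{-2}).$$

Let $M^e$ have rows $M_a+e_aN_a$, with independent uniform signs $e_a$. By Lemma 2 and multilinearity in the second moment matrices,

$$\mathcal K(\zeta)=e^{\sum_a\Lambda_a}\,\mathbb E_e\mathcal D(M^e,V).$$

**Step 2: the determinant.** For a uniform injection $\pi$ of $S$ into the rows, let $X_\pi=\sum_{j\in S}\log(mV_{\pi(j)j})$. Its mean is

$$\bar X=\frac{\kappa_4}{2m^2}\sum_a\sum_{j\in S}\zeta_{aj}^2+\frac{\kappa_3^2}{6m}\sum_ac_ad_a+\tilde O(1/n).$$

A transposition of row labels changes $X_\pi$ by $\tilde O(1/n)$. By Azuma's inequality, the real and imaginary parts of $X_\pi-\bar X$ are sub-Gaussian with variance parameter $\tilde O(1/n)$. Hence

$$\mathbb Ee^{X_\pi-\bar X}=1+\tilde O(1/n),\qquad\mathbb E|e^{X_\pi-\bar X}|\le2.$$

By the coupling in Lemma 2, the average of $\prod_jmV_{\pi(j)j}$ associated with any $(I,J)$ of size $k$ is $e^{\bar X}(1+\tilde O(2^k/n))$.

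Determinants are linear in each row, so $\mathbb E_e\det M^e_{IJ}=\det M_{IJ}$. Therefore

$$\mathbb E_e(\det M^e_{IJ})^2=(\det M_{IJ})^2+\mathbb E_e(\det M^e_{IJ}-\det M_{IJ})^2.$$

Both $\|N\|_F^2$ and $\|M-\zeta/m\|_F$ are $\tilde O(1/n)$. Put $\Upsilon_0=\|\zeta/m\|_F^2$. By part 4 of Lemma 2, replacing $M^e$ by $\zeta/m$ and the matching averages by $e^{\bar X}$ causes a total error of at most

$$\Delta_0|e^{\bar X}|\,\tilde O(1/n)\sum_k\frac{C^k(2+\sqrt{\Upsilon_0})^{2k}}{k!}.$$

Consequently, the integrand in (16) equals

$$\Delta_0\,e^R\big(P+\tilde O(1/n)e^{C\Upsilon_0}\big),\tag{19}$$

where

$$R=\frac{\kappa_4}{m^2}\sum_{a,j}\Big(\frac{\zeta_{aj}^4}{24}+\frac{D_j\zeta_{aj}^2}2\Big)+\frac{\kappa_3^2}m\sum_a\Big(\frac{c_a^2}{72}+\frac{c_ad_a}6\Big).$$

**Step 3: integration.** The functions $R,P,\Upsilon_0$ are polynomials in $(t,s)$ of degree at most six. Each partial derivative of $R$ has $L^2$ norm $\tilde O(1/n)$. The affine map $(t,s)\mapsto\zeta/m$ is $O(n^{-1/2})$-Lipschitz into Frobenius norm, so the gradients of $P$ and $\Upsilon_0$ have $L^2$ norm $O(n^{-1/2})$. By Poincaré's inequality, all three variances are $\tilde O(1/n)$.

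By (12), we have $|R-\langle R\rangle|\le1$ and $\Upsilon_0\le C$ outside a set of probability $e^{-n^{1/7}}$. This exceptional set is negligible, because $R$ and $\Upsilon_0$ are $\tilde O(1)$ in the central region. On the remaining set, expand

$$e^{R-\langle R\rangle}=1+(R-\langle R\rangle)+O(|R-\langle R\rangle|^2).$$

The covariance of $R$ and $P$ is $\tilde O(1/n)$. The complement of the central region has Gaussian probability at most $Cne^{-cL^2}$, so the polynomial terms may be integrated over the whole space. The integral of (19) is therefore $\Delta_0e^{\langle R\rangle}(\langle P\rangle+\tilde O(1/n))$.

**Step 4: the exponent.** By (15) and Wick's formula, we may compute $\langle R\rangle$ up to $\tilde O(1/n)$ as if the variables $T_a=pt_a$ and $\beta s_j$ were independent standard normals. We have

$$\zeta_{aj}=\tilde r_a(U_j+i\beta s_j)+iT_aW_j,\qquad\mathbb E(U_j+i\beta s_j)^k=H_k(U_j).$$

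The coefficient of $\kappa_4$ is thus

$$Q_4^r=\tfrac1{24}[k_4H_4(U)-6H_2(U)W^2+3W^4]+\tfrac12[D(H_2(U)-W^2)].$$

In $c_a^2$ and $c_ad_a$, terms with a repeated column contribute $\tilde O(1/n)$. We may therefore replace

$$c_a\ \text{ by }\ \tilde r_a^3B_0+3i\tilde r_a^2T_aB_1-3\tilde r_aT_a^2B_2-iT_a^3B_3,\qquad d_a\ \text{ by }\ \tilde r_a[DU]+iT_a[DW].$$

The coefficient of $\kappa_3^2$ becomes

$$\begin{aligned}Q_3^r={}&\tfrac1{72}\big(k_6B_0^2-9k_4B_1^2+27B_2^2-15B_3^2-6k_4B_0B_2+18B_1B_3\big)\\&+\tfrac16\big((k_4B_0-3B_2)[DU]-3(B_1-B_3)[DW]\big).\end{aligned}$$

Setting $k_4=3$ and $k_6=15$ gives (4) and (5). Positivity of $\mu$ was not used. ∎

### C.6 The Outer Region

**Lemma 6.** *Let $\mu$ be a probability law as in Section 2. If $C_2$ is large enough, then $|Z_\mu-Z_\mu^{\rm in}|\le n^{-20}Z_0\Delta_0$ for admissible triples.*

*Proof.* Constants in this proof do not depend on $C_2$, except inside $\tilde O$. Put

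$$I_*=\{a:|t_a|>L\},\qquad J_*=\{j:|s_j|>L^2\}.$$

Let $\mathcal K_\varepsilon$ denote $\mathcal K$ conditional on the row signs. Under this conditioning, the entries of $A$ are independent.

**Step 1: discarding the large frequencies.** Let $\mathcal O$ be either the empty set or $I_*^c\times J_*^c$, and put $\zeta^\circ=\alpha+i\theta1_{\mathcal O}$. Set $\Upsilon=1$ in the first case. In the second case set

$$\Upsilon=1+\frac1n\Big(\sum_{a\notin I_*}t_a^6+\sum_{j\notin J_*}s_j^6\Big).$$

We claim that there is a number $\mathcal K_\varepsilon^\sharp$ that bounds $|\mathcal K_\varepsilon(\alpha+i\theta')|$ for every real array $\theta'$ agreeing with $\theta$ on $\mathcal O$, and that

$$\mathbb E_\varepsilon\mathcal K_\varepsilon^\sharp\le\Delta_0\exp\Big(\frac1{2m}\sum_{a,j}\alpha_{aj}^2-\frac1{2m}\sum_{\mathcal O}\theta_{aj}^2+\Theta^C\Upsilon\Big).\tag{20}$$

Freeze the entries outside $\mathcal O$ and integrate the others by part 2 of Lemma 2. A frozen entry contributes its value to $M$ and zero to $V$. Bound $|\mathcal D|$ by $\mathcal D^\sharp$, and then average the frozen entries with the positive weights $e^{\alpha_{aj}A_{aj}}$. Part 1 of Lemma 2 shows that the result is

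$$\mathcal K_\varepsilon^\sharp=\prod_{a,j}\big|e^{K(\varepsilon_a\zeta_{aj}^\circ/\sqrt m)}\big|\ \mathcal D^\sharp(M^\circ,V^\circ).$$

Here $M^\circ_{aj}=\varepsilon_aK'/\sqrt m$ and $V^\circ_{aj}=K''/m$, with the derivatives evaluated at $\varepsilon_a\zeta^\circ_{aj}/\sqrt m$.

We have $|mV^\circ_{aj}|\in[1/2,2]$ and $\|M^\circ\|_F^2\le\Theta^C\Upsilon$. Parts 3 and 4 of Lemma 2 give

$$\mathcal D^\sharp(M^\circ,V^\circ)\le\Delta_0e^{\Theta^C\Upsilon}\,\mathbb E_\pi\prod_{j\in S}|mV^\circ_{\pi(j)j}|.$$

For small complex $u$,

$$\operatorname{Re}K(u)\le\operatorname{Re}(u^2/2+\kappa_3u^3/6)+C|u|^4,\qquad\log|K''(u)|\le\kappa_3\operatorname{Re}u+C|u|^2.$$

Fix $\pi$ and insert these bounds. Because $\pi$ is injective, $m^{-1}\sum_j|\zeta^\circ_{\pi(j)j}|^2\le\Theta^C\Upsilon$, so the remainders total at most $\Theta^C\Upsilon$. The terms involving the signs have the form $\sum_a\varepsilon_ab_a$, where

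$$\sum_ab_a^2\le\frac C{m^2}\sum_{a,j}|\zeta_{aj}^\circ|^6+\frac Cm\sum_{j\in S}|\zeta^\circ_{\pi(j)j}|^2\le\Theta^C\Upsilon.$$

The inequality $\cosh b\le e^{b^2/2}$ now proves (20).

**Step 2: decay from a column.** Suppose that $|I_*|<n/L$ and $L^2<|s_j|\le\eta^{-2}$. By admissibility, each group contains at least $cm$ rows outside $I_*$ with

$$\Phi(\theta_{aj}/\sqrt m)\ge c\min(|s_j|/\sqrt m,1)-CL\Theta/\sqrt m\ge c'L^2/\sqrt m.$$

Work under the product law tilted by $\alpha$. By (11), the joint characteristic function of the entries of column $j$ in any one group has modulus at most $e^{-cL^4}$.

Let $\mathsf E_1,\mathsf E_2,\mathsf E_3$ average over these three sets of entries. Every monomial of $\Delta_S$ has degree at most two in column $j$, so it misses one of the groups. Therefore

$$(1-\mathsf E_1)(1-\mathsf E_2)(1-\mathsf E_3)\Delta_S=0.$$

This writes $\Delta_S$ as a signed sum of seven terms, each averaged over at least one group. Accordingly, $\mathcal K_\varepsilon(\alpha+i\theta)$ is a combination of seven values $\mathcal K_\varepsilon(\alpha+i\theta')$, with coefficients of modulus at most $e^{-cL^4}$. Each $\theta'$ is obtained from $\theta$ by setting some entries of column $j$ to zero.

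Repeat this for all such columns and then apply Step 1. The bound (20) on $|\mathcal K(\zeta)|$ gains a factor $7e^{-cL^4}$ for each of them.

**Step 3: summation.** Write (16) as a Lebesgue integral. Its integrand is bounded by

$$2(2\pi)^{-m-n}e^{F_*}\Delta_0\exp\Big(-\frac{\sigma^2\|t\|^2}2-\frac{\eta^2\|s\|^2}2-\frac1{2m}\sum_{\mathcal O}\theta_{aj}^2+\Theta^C\Upsilon\Big),$$

multiplied by the gains of Step 2 when $|I_*|<n/L$.

Each variable indexed by $I_*$ integrates to at most $e^{-cL^2}$. When $|I_*|<n/L$, so does each variable indexed by $J_*$. For this we use Step 2 up to $|s_j|=\eta^{-2}$, and the factor $e^{-\eta^2s_j^2/2}$ beyond that point.

If $|I_*|\ge n/L$ or $|J_*|\ge n/L$, take $\mathcal O=\emptyset$. Every remaining variable integrates to at most $C/\eta$, and $Z_0=e^{F_*+O(n)}$. These regions together contribute at most $Z_0\Delta_0e^{Cn\ell^2-cnL}$.

Otherwise take $\mathcal O=I_*^c\times J_*^c$, and let $k=|I_*|+|J_*|\ge1$. The remaining variables have a Gaussian weight of the form (14), with $p^2$ and $\beta^2$ decreased by at most $k\Theta^2/m=o(1)$. By (15), its total mass is at most $e^{Ck\Theta^2}$ times that of the full Gaussian weight, and its covariance is bounded.

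Under this Gaussian law, $\Upsilon$ has mean $O(1)$ and variance $O(1/n)$. It is $\tilde O(1)$ on the domain of integration. By (12), the factor $e^{\Theta^C\Upsilon}$ contributes at most $e^{\Theta^{C'}}$. These regions therefore contribute at most

$$Z_0\Delta_0\sum_{k\ge1}(m+n)^k\exp\big(\Theta^{C'}+Ck\Theta^2-ckL^2\big).$$

Both contributions are below $\frac12n^{-20}Z_0\Delta_0$ when $C_2$ is large. ∎

### C.7 Proof of Theorem 4

Let $\mathcal G$ be the set described in Lemma 4. We may take it to be the intersection of a condition on $(z,S,\beta)$ and a condition on $\tilde r$. On $\mathcal G$, Lemmas 3, 5 and 6 give

$$\frac{Z_\mu}{Z_{\mathcal N}}=1+\kappa_3^2Q_3^r+\kappa_4Q_4^r+\tilde O(1/n).$$

Under $\mathbb P_{\mathcal N}$, the vector $\tilde r$ is independent of $(z,S,\beta)$. Also $\mathbb Ek_4=3+O(1/n)$, $\mathbb Ek_6=15+O(1/n)$ and $k_4,k_6\le m^2$. Integrating over $\tilde r$ gives

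$$\mathbb P_\mu(\mathcal E\cap\mathcal G)=\mathbb E_{\mathcal N}\big[1_{\mathcal E\cap\mathcal G}(1+\kappa_3^2Q_3+\kappa_4Q_4)\big]+\tilde O(1/n).\tag{21}$$

It remains to prove that $e_k=\mathbb E_{\mathcal N}[Q_k1_{\mathcal G}]$ is $\tilde O(1/n)$ for $k=3,4$. Then (21) gives $\mathbb P_\mu(\mathcal G)=1-\tilde O(1/n)$, and the theorem follows.

Let $\Gamma$ be standard normal. Choose a bounded function $\chi$ such that $\mathbb E[\chi(\Gamma)\Gamma^k]$ is $0$ for $k=0,1,2$ and $1$ for $k=3,4$. A suitable polynomial restricted to $[-1,1]$ has this property. For complex $|\delta|\le1$, let $\mu_\delta$ have density $(1+\delta\chi)\phi_1$. Its third and fourth cumulants both equal $\delta$.

The function $\Psi(\delta)=\int_{\mathcal G}Z^{\rm in}_{\mu_\delta}\,d\mathfrak m$ is a polynomial in $\delta$. Lemma 5 and the same integration over $\tilde r$ give

$$\Psi(\delta)=1+\delta e_4+\delta^2e_3+\tilde O(1/n),\qquad|\delta|\le1.\tag{22}$$

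For $\delta\in\{0,\pm n^{-2}\}$, the measure $\mu_\delta$ is a probability law with density between $\phi_1/2$ and $2\phi_1$. Lemma 6 therefore applies with uniform constants and with the Gaussian $\Phi$. The likelihood ratio of the whole matrix is at most $(1+Cn^{-2})^{mn}\le C'$, so $\mathbb P_{\mu_\delta}(\mathcal G)=1-O(n^{-20})$. Hence $\Psi(\delta)=1+O(n^{-20})$ at these three points.

Since $\Psi$ is bounded on the unit disc, central differences give $\Psi'(0),\Psi''(0)=O(n^{-4})$. Cauchy's estimate applied to the remainder in (22) now gives $e_3,e_4=\tilde O(1/n)$. ∎

### C.8 Proofs of Theorems 1–3

**Theorem 3.** Part 1 follows from Theorem 4. If $f$ is strongly convex, the solutions of (1) and (7) differ by at most $C\eta\|\xi\|$. A maximal coupling of the perturbed solutions proves part 2.

**Theorem 2 and the upper bound in Theorem 1.** We remove the perturbation for the LASSO. By Lemma 1, $\Delta_S>0$ almost surely, and

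$$\operatorname{tr}(A_S^TA_S)^{-1}=\sum_{j\in S}\Delta_{S\setminus j}/\Delta_S.$$

On $\mathcal G$, deleting one element of $S$ changes $\Delta_0$ by a bounded factor and changes $Q_k^r$ by $\tilde O(1/n)$. Lemmas 3, 5 and 6 thus give $Z_\mu(z,S\setminus j,r)\le CZ_\mu(z,S,r)$. Therefore

$$\mathbb E_\mu\big[1_{\mathcal G}\operatorname{tr}(A_S^TA_S)^{-1}\big]\le\int_{\mathcal G}\sum_{j\in S}Z_\mu(z,S\setminus j,r)\,d\mathfrak m\le Cn.$$

Let $\mathcal G'$ be the event that $\mathcal G$ holds, this trace is at most $n^3$, $\|A\|_F\le n^2$ and $\|\nu\|,\|\xi\|\le n$. Its probability is $1-\tilde O(1/n)$. On $\mathcal G'$ define

$$b=\eta A_S(A_S^TA_S)^{-1}\xi_S,\qquad\|b\|\le\eta n^{5/2}.$$

Then $A_S^T(r+b)=v_S$. Part 3 of Lemma 4 gives $|A_j^T(r+b)|<\lambda$ for $j\notin S$. Since $A_S$ has full column rank, the perturbed solution is the unique solution of (1) with noise $\nu+b$.

For fixed $(A,\xi)$, the map $\nu\mapsto\nu+b$ is a piecewise translation on $\mathcal G'$. It is injective, because $\nu+b$ determines the solution, hence $S$, and hence $b$. It changes the Gaussian density by a factor $1+O(n^{-2})$. The law of $(A,\nu+b1_{\mathcal G'})$ is therefore within $\tilde O(1/n)$ of that of $(A,\nu)$ in total variation.

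We conclude that (1) and (7) can be coupled so that, with probability $1-\tilde O(1/n)$, their solutions are identical and their vectors $r,v$ differ by at most $n^{-10}$. Their values of $Q_3,Q_4$ then differ by $O(1/n)$. This holds under both $\mu$ and $\mathcal N$. Theorem 4 now gives Theorem 2 and (3).

**The lower bound in Theorem 1.** Let $x_0=0$, $\kappa_3=0$ and $\kappa_4\ne0$. By the preceding coupling, it suffices to treat (7).

On an active block, $v=\lambda(1,1,1)$. Rotating the entries of $x$ in this block about the axis $(1,1,1)$ keeps them positive. It preserves $\mathfrak m$, and it preserves $Z_{\mathcal N}$ because the same rotation of columns leaves both $\Delta_S$ and the Gaussian law of $A$ unchanged. Under $\mathbb P_{\mathcal N}$, the angles $\varphi$ of the active blocks are therefore independent and uniform, given all quantities invariant under these rotations.

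For a block with mean $u$ and radius $\rho$, the sum of the fourth powers of its entries is

$$3u^4+6u^2\rho^2+\tfrac12\rho^4+\tfrac4{\sqrt6}u\rho^3\cos3\varphi.$$

Let $Y$ be the sum of the last terms over the active blocks. It is a function of $x$. By Lemma 4 and the central limit theorem, $|Y|\ge c\sqrt n$ with probability at least $1/2$.

By (4), $Q_4=Q^0+Y/(8mp^4)$, where $Q^0$ and $p$ are invariant under the rotations. Rotating every active block by $\pi/3$ changes $Y$ to $-Y$. Hence

$$\mathbb E_{\mathcal N}[\operatorname{sign}(Y)\bar Q_4]=\frac12\mathbb E_{\mathcal N}\Big[\operatorname{clip}\Big(Q^0+\frac{|Y|}{8mp^4}\Big)-\operatorname{clip}\Big(Q^0-\frac{|Y|}{8mp^4}\Big)\Big].$$

The integrand is nonnegative. With probability $1-o(1)$, neither term is clipped and $p\le C$. The expectation is therefore at least $c/\sqrt n$. Applying Theorem 4 to $\operatorname{sign}(Y)$ gives

$$\big|\mathbb E_\mu\operatorname{sign}(Y)-\mathbb E_{\mathcal N}\operatorname{sign}(Y)\big|\ge c|\kappa_4|/\sqrt n-\tilde O(1/n),$$

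which completes the proof. ∎
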